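# Ridgeless Interpolation with Shallow Softplus Networks in 1D Has No Polynomial Rate of Uniform Convergence on Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanin proved that a univariate one layer ReLU network which interpolates a dataset with the least $\ell_2$-norm of its weights has no larger a Lipschitz constant than the data. Such networks therefore recover a Lipschitz function from $m$ random noiseless samples with uniform error $O(\log m/m)$. We show that this guarantee does not survive an arbitrarily small smoothing of the activation. For softplus at any fixed temperature, we construct a $1$-Lipschitz target on which, with high probability, every ridgeless interpolant has uniform error at least $m^{-o(1)}$ and Lipschitz constant at least $m^{1-o(1)}$. For each Hölder exponent in $(1/2,1)$, there is a target on which ReLU interpolants converge uniformly and softplus interpolants diverge. The main step is a local regularity theorem for the nonconvex weight decay problem. We also show, with deterministic inputs, that Hanin's bounds fail for a class of smooth activations that includes GELU, SiLU and tanh.

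## 1. Introduction

Minimum norm interpolation by univariate ReLU networks is one of the few settings in which we know exactly what weight decay does to a learned function. The penalty on the weights equals the total variation of the derivative [NTS, SESS]. Hanin [H] described all of its minimizers and deduced that they learn Lipschitz functions at the best possible rate.

It is tempting to expect the same of smooth versions of the ReLU. Softplus can be made uniformly as close to the ReLU as we wish. Moreover, the inner weights are trained, so each neuron is free to sharpen itself into a nearly exact kink wherever the data call for one. We prove that minimizers decline to do this. Our contributions are:

1. For softplus networks and uniformly random inputs, we give a Lipschitz target on which no ridgeless interpolant converges uniformly at a polynomial rate (Theorem 1.3). For slightly rougher targets, the interpolants diverge while their ReLU counterparts converge (Corollary 1.4).

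2. We bound the individual weights of a ridgeless softplus network. Wherever the network is not already very large, its neurons have inner weights $O(m\log^7m)$, although the closest inputs are only about $m^{-2}$ apart (Proposition 2.2).

3. For general smooth activations, we find the exact order at which three nearby inputs inflate the Lipschitz constant. We also show that Hanin's bound for equally spaced inputs fails by an exponential factor when the labels are small (Theorem 1.5).

### 1.1. Setup and Informal Statement of Results

We keep the architecture and penalty of [H] and change only the activation $\sigma$:
$$
z(x;\theta)=ax+b+\sum_{j=1}^n u_j\,\sigma(w_jx+b_j),\qquad C(\theta)=\frac12\sum_{j=1}^n\left(u_j^2+w_j^2\right).
$$
Our main example is softplus with a fixed inverse temperature $\beta>0$,
$$
\sigma_\beta(t)=\beta^{-1}\log\left(1+e^{\beta t}\right),\qquad 0\le\sigma_\beta(t)-[t]_+\le\beta^{-1}\log2 .
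$$
For a dataset $\mathcal D=\{(x_i,y_i),\ i=1,\dots,m\}$, let $C_*$ be the infimum of $C(\theta)$ over interpolating networks of all widths. Set
$$
\mathrm{Ridgeless}_\sigma(\mathcal D):=\big\{z(\cdot\,;\theta)\ \big|\ z(x_i;\theta)=y_i\ \ \forall i,\quad C(\theta)\le C_*+\min\{C_*,1\}\big\}.
$$
The slack spares us the question of whether the infimum is attained. Our lower bounds hold for every element of this set, and in particular for every exact minimizer.

**Theorem 1.1 (Informal Statement of Theorem 1.3).** *There is a Lipschitz function such that, given $m$ random noiseless samples of it, every ridgeless softplus interpolant has a spurious spike of height at least $m^{-o(1)}$.*

Here is the heuristic reason. A neuron $u\sigma(wx+b)$ with $u,w\neq0$ costs at least $\max\{|uw|,w^2/2\}$. If we split it into $N=\lceil|u/w|\rceil$ equal copies, it costs
$$
\frac{u^2}{2N}+\frac{Nw^2}{2}\le|uw|+\frac{w^2}{2}.\tag{1.1}
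$$
The term $|uw|$ is the ReLU cost. The term $w^2/2$ is a price for sharpness, which homogeneity removes in the ReLU case.

Among $m$ random inputs, some $k+1$ are spaced about $m^{-1-1/k}$ apart. Following a rough target through this cluster calls for $|w|\approx m^{1+1/k}$, at price $m^{2+2/k}$. Neurons with $|w|\approx m$ can fit the same labels for about $m^2$, but they overshoot enormously. The penalty prefers the overshoot.

The difficulty in making this rigorous is that the a priori bound on the cost of the whole network is $m^{3+o(1)}$. This leaves room for many neurons sharp enough to resolve the cluster. They must be excluded by a local argument, although the problem is nonconvex and each neuron affects every datapoint.

### 1.2. Statement of Results and Relation to Prior Work

The benchmark is the following result.

**Theorem 1.2 ([H], Corollary 1.4 and its proof).** *Let $x_1<\dots<x_m$. Every ReLU interpolant $f$ of minimal cost satisfies*
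$$
\|f\|_{\mathrm{Lip}}\le\max_i\frac{|y_{i+1}-y_i|}{x_{i+1}-x_i}.
$$
*Hence, for an $L$-Lipschitz target, the uniform error on $[0,1]$ is at most $2L/m$ when $x_i=i/m$. It is $O(L\log m/m)$ with high probability when the inputs are independent and uniform on $[0,1]$.*

Our main result, proved in §2, is a lower bound in the second of these settings.

**Theorem 1.3.** *Fix $0<\alpha\le1$. There is a function $f_*$ with $|f_*(x)-f_*(x')|\le|x-x'|^\alpha$ such that the following holds for each $\beta>0$. Let $x_1,\dots,x_m$ be independent and uniform on $[0,1]$. With probability tending to $1$ as $m\to\infty$,*
$$
\|f-f_*\|_{L^p[0,1]}\ \ge\ m^{1-\alpha-1/p}\exp\left(-13\sqrt{\log m\,\log\log m}\right)\tag{1.2}
$$
*for all $1\le p\le\infty$, all labels with $|y_i-f_*(x_i)|\le m^{-3/2}$, and all $f\in\mathrm{Ridgeless}_{\sigma_\beta}(\mathcal D)$.*

For $\alpha=1$, a constant predictor equal to any one exact label has uniform error at most $1$. So (1.2) says that ridgeless softplus interpolation improves on this trivial bound by at most a factor $m^{o(1)}$.

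**Corollary 1.4 (Separation from the ReLU).** *In the setting of Theorem 1.3, let $y_i=f_*(x_i)$. The following hold with probability tending to $1$.*

1. *If $\alpha=1$, every ridgeless softplus interpolant has Lipschitz constant at least $m^{1-o(1)}$ and mean squared test error at least $m^{-1-o(1)}$. For the ReLU, these quantities are at most $1$ and $m^{-2+o(1)}$.*
2. *If $1/2<\alpha<1$, the uniform error tends to infinity for softplus and to zero for the ReLU.*
3. *The bound (1.2) also holds for every softplus network minimizing $\frac1m\sum_i(z(x_i;\theta)-y_i)^2+\lambda C(\theta)$ with $0<\lambda\le m^{-8}$.*

*Proof.* With high probability, consecutive inputs are at least $m^{-2}/\log m$ apart and each point of $[0,1]$ is within $O(\log m/m)$ of an input. For $\alpha=1$, the uniform error is thus $O((1+\|f\|_{\mathrm{Lip}})\log m/m)$, and (1) follows from Theorems 1.2 and 1.3.

For $\alpha<1$, the slopes of the data are at most $m^{2-2\alpha+o(1)}$. Theorem 1.2 then bounds the ReLU error by $m^{1-2\alpha+o(1)}$, which gives (2).

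For (3), estimate (2.5) below gives $C_*\le m^4$. The minimal objective is therefore at most $m^{-4}$, so each residual is at most $m^{-3/2}$. A minimizer is a minimal cost interpolant of its own values, and Theorem 1.3 applies. ∎

If we may choose the inputs, or the size of the labels, much simpler arguments cover many more activations. Call $\sigma$ *smooth* if it is $C^\infty$, is not a polynomial, and has $\sigma^{(k)}$ bounded for each $k\ge1$. Softplus, GELU, SiLU and tanh are all smooth. The next theorem is proved in §3.

**Theorem 1.5.** *Let $\sigma$ be smooth.*

1. *Fix a finite set $X_0\subset[0,1]$ containing $1/2$. Let $\mathcal D$ consist of the values of $f_*(x)=|x-1/2|$ on $X_0\cup\{1/2\pm\delta\}$. There is $c>0$ such that, for all small $\delta$, every $f\in\mathrm{Ridgeless}_\sigma(\mathcal D)$ satisfies*
$$
\|f-f_*\|_{L^\infty[0,1]}\ge c\,\delta^{-1/3},\qquad c\,\delta^{-2/3}\le\|f\|_{\mathrm{Lip}}\le c^{-1}\delta^{-2/3}.
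$$
2. *Fix $m\ge2$ and let $x_i=i/m$. For all $L>0$ small enough in terms of $m$ and $\sigma$, there is an $L$-Lipschitz target on which every ridgeless interpolant has uniform error at least $2^{m-2}L/m$ on $[0,1]$.*

The closest earlier lower bound is due to Joshi, Vardi and Srebro [JVS]. They showed that nearby random inputs make univariate minimum norm ReLU interpolants spike when the labels are noisy. Lower bounds for minimum norm interpolation with Laplace kernels [RZ] and in Sobolev spaces [KSNM] also rely on noise. Our labels may be exact, in which case Theorem 1.2 rules out ReLU spikes for Lipschitz targets.

Recent positive results treat minimum norm interpolation in the variation spaces of powers of the ReLU [LSZ], and establish advantages of smooth activations for smooth targets and other estimators [LWWZ, DLLX]. We know of no earlier generalization lower bound for minimum weight norm interpolation with a smooth activation and both layers trained.

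That uneven nodes can ruin a smooth *linear* interpolation scheme is classical; see [N] for cubic splines. The new point in Theorem 1.3 is that a network which chooses its own length scales does not escape this. Theorem 1.5(2) rests on a network analogue of the flat limit of Driscoll and Fornberg [DF]. See [WW] for Runge's phenomenon in minimum norm polynomial interpolation.

Our proof of Theorem 1.3 uses that a softplus neuron is an average of sharper ones, and it does not cover GELU or SiLU. We also do not determine whether the error actually diverges when $\alpha=1$.

## 2. Proof of Theorem 1.3

Most of the work goes into Proposition 2.2, which excludes sharp neurons. To prove it, we delete the sharp neurons near a point and refit the data. Lemma 2.3 and Proposition 2.4 make exact refitting affordable, and Lemma 2.5 deals with neurons that straddle the deleted region. The resulting inequality, Proposition 2.6, is then iterated. Finally, Lemma 2.7 finds a cluster of inputs that a network without sharp neurons cannot fit without a spike.

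Throughout, $\sigma=\sigma_\beta$ and $m$ is large in terms of $\alpha$ and $\beta$. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\beta$. Put
$$
\ell=\log m,\qquad \eta=\frac1{m\ell^5},\qquad \Delta=\ell^2\eta,\qquad A_i(s)=\prod_{j\ne i}\coth\frac{|x_i-x_j|}{8s}.
$$
We call inputs $x_1,\dots,x_m\in[0,1]$ *regular* if:

- **(R1)** $|x_i-x_j|\ge m^{-3}$ for $i\ne j$;
- **(R2)** every interval $J$ contains at most $\ell(1+m|J|)$ inputs;
- **(R3)** $\sum_iA_i(\eta)\le m\ell$.

**Lemma 2.1.** *Independent uniform inputs are regular with probability tending to $1$.*

*Proof.* Condition (R1) fails with probability at most $1/m$. The probability that one of the $m$ cells $[(j-1)/m,j/m)$ contains at least $\ell/2$ inputs is at most $m/\lceil\ell/2\rceil!\to0$. An interval $J$ meets at most $m|J|+2$ cells, so (R2) follows.

For (R3), replace $|x_i-x_j|$ by $\max\{|x_i-x_j|,m^{-3}\}$ in $A_i(\eta)$. This changes nothing under (R1). Given $x_i$, the factors are independent, each with mean at most
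$$
1+2\int_0^\infty\left(\coth\frac{\max\{u,m^{-3}\}}{8\eta}-1\right)du=1+O(\eta\ell).
$$
Their product has mean at most $\exp(O(m\eta\ell))\le2$. By Markov's inequality, the sum of the modified products exceeds $m\ell$ with probability at most $2/\ell$. ∎

**Proposition 2.2 (Ridgeless networks have no sharp neurons).** *Suppose the inputs are regular and $|y_i|\le1$. Let $f=z(\cdot\,;\theta)$ interpolate $\mathcal D$ with $C(\theta)\le C_*+1$. If $x_*\in[0,1]$ satisfies*
$$
\int_{x_*-1/m}^{x_*+1/m}|f|\le1,
$$
*then every neuron whose center $-b_j/w_j$ is within $1/(2m)$ of $x_*$ has $|w_j|\lesssim m\ell^7$.*

We assume these hypotheses until the proposition is proved. Biases are not penalized, so we may translate $x_*$ to $0$. The inputs then lie in $[-1,1]$. Write $I=[-1/m,1/m]$.

Define the *atom* with scale $s>0$ and center $t$ by
$$
\phi_{s,t}(x)=s\log\left(1+e^{(x-t)/s}\right).
$$
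With $\rho(u)=1/(4\cosh^2(u/2))$ denoting the logistic density, we have
$$
0\le\phi_{s,t}(x)-[x-t]_+\le se^{-|x-t|/s},\qquad \phi_{s,t}''(x)=\frac1s\,\rho\left(\frac{x-t}s\right)\le\frac1se^{-|x-t|/s}.\tag{2.1}
$$
Neurons with $w_j=0$ can be absorbed into the linear unit. Since $\sigma(-t)=\sigma(t)-t$, we may then write
$$
f=\text{affine}+\sum_jc_j\phi_{s_j,t_j},\qquad s_j=\frac1{\beta|w_j|},\quad t_j=-\frac{b_j}{w_j},\quad c_j=u_j|w_j|.\tag{2.2}
$$
The cost $e_j=(u_j^2+w_j^2)/2$ of the $j$th neuron is at least $|c_j|$. Conversely, by (1.1),
$$
c\,\phi_{s,t}\ \text{ is a network of cost at most }\ |c|+\frac1{2\beta^2s^2}.\tag{2.3}
$$

A *mixture* is a finite signed measure $\nu$ on pairs $(s,t)$ that uses finitely many scales and has $\int|t|\,d|\nu|<\infty$. We write $\|\nu\|$ for its total variation and set
$$
\Phi\nu=\int\phi_{s,t}\,d\nu,\qquad M(\nu)=\int e^{|t|/(4s)}\,d|\nu|.
$$

We turn mixtures into finite networks using Richter's theorem [R]: *if $N$ functions are integrable against a finite positive measure on a measurable space, then some nonnegative combination of at most $N$ point masses in that space gives them the same integrals.* We apply it to $|\nu|$. Multiplying a test function by the sign of $\nu$ lets us preserve integrals against $\nu$ as well.

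**Lemma 2.3 (Changing one label).** *For each $i$ and $0<s\le1$, there is a mixture $\gamma_{i,s}$ of atoms of scale $s$ such that*
$$
\Phi\gamma_{i,s}(x_j)=\delta_{ij},\qquad \int e^{|t-x_i|/s}\,d|\gamma_{i,s}|\lesssim\frac{A_i(s)}s.\tag{2.4}
$$
*Moreover, $\log A_i(s)\lesssim\ell^2(1+ms)$.*

*Proof.* The function
$$
\psi(\zeta)=e^{-(\zeta-x_i)^2/s^2}\prod_{j\ne i}\frac{\tanh((\zeta-x_j)/(8s))}{\tanh((x_i-x_j)/(8s))}
$$
is real on $\mathbb R$ and satisfies $\psi(x_j)=\delta_{ij}$. Recall that $|\tanh\zeta|\le1$ for $|\operatorname{Im}\zeta|\le\pi/4$. Hence $\psi$ is holomorphic on $|\operatorname{Im}\zeta|\le2\pi s$, and there $|\psi(\zeta)|\lesssim A_i(s)e^{-2|\operatorname{Re}\zeta-x_i|/s}$. By Cauchy's estimate, the real function
$$
g(t)=\frac1{2\pi s}\int_{-\pi s}^{\pi s}\psi''(t+\mathrm iy)\,dy
$$
satisfies $|g(t)|\lesssim A_i(s)s^{-2}e^{-2|t-x_i|/s}$. Let $\gamma_{i,s}$ have density $g$ at scale $s$. The integral bound in (2.4) follows.

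Shifting contours gives $\widehat g(\xi)=\widehat{\psi''}(\xi)\sinh(\pi s\xi)/(\pi s\xi)$. Since $\widehat\rho(\xi)=\pi\xi/\sinh(\pi\xi)$, we get $(\Phi\gamma_{i,s})''=\psi''$. Both $\Phi\gamma_{i,s}$ and $\psi$ vanish at $-\infty$, so they are equal.

For the last claim, (R2) shows that at most $2\ell(1+ms)$ inputs satisfy $qs\le|x_j-x_i|<(q+1)s$. When $q=0$, each contributes $O(\ell)$ to $\log A_i(s)$, by (R1). When $q\ge1$, each contributes $O(e^{-q/4})$. Summing over $q$ completes the proof. ∎

As a first application, $\sum_iy_i\gamma_{i,\eta}$ fits the data and has total variation $O(m\ell/\eta)$ by (R3). Richter's theorem reduces it to $m+1$ atoms with the same total variation and the same values at the inputs. By (2.3),
$$
C_*\lesssim m^3\ell^{10},\qquad\text{and hence}\qquad C_*\le C(\theta)\le m^4.\tag{2.5}
$$
For mixtures concentrated near the origin, we can save a factor of almost $m$.

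**Proposition 2.4 (Localized mixtures are cheap to realize exactly).** *Let $\nu$ be a mixture with all scales at least $\eta/2$ and $M(\nu)\le e^{\ell^6}$. Then some network of cost at most $\|\nu\|+O(m^2\ell^{14})$ agrees with $\Phi\nu$ at every input.*

*Proof.* We discretize one band of scales at a time. In each band we match only the nearby inputs, and we pass the remaining error to the next band, where neurons are cheaper.

Let $\tau_n=4^n\eta/2$, and let $N\le\ell$ be the first index with $\tau_N\ge1/8$. For $n<N$, band $n$ consists of the scales in $[\tau_n,\tau_{n+1})$. Band $N$ consists of all scales at least $\tau_N$. Let $\nu_n$ be the part of $\nu$ in band $n$.

Starting from $\chi_0=0$, we construct mixtures $\chi_n$ in band $n$ with $M(\chi_n)\le1/m$. Given $\chi_n$ with $n<N$, put
$$
\mu_n=\nu_n+\chi_n,\qquad\tau=\tau_{n+1},\qquad D=\ell^7\tau(1+m\tau).
$$
Richter's theorem gives a finitely supported $\mu_n'$ in band $n$ that shares with $\mu_n$ the values of
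$$
\|\mu\|,\qquad M(\mu),\qquad\int d\mu,\qquad\int t\,d\mu,\qquad\Phi\mu(x_i)\ \text{ for all }|x_i|\le D.
$$
By (R2), it has at most $\ell(1+2mD)+4$ atoms. So by (2.3), it is realized at cost at most $\|\mu_n\|$ plus
$$
O\left(\frac{\ell(1+mD)}{\tau^2}\right)=O\left(\frac\ell{\tau^2}+\frac{\ell^8m}\tau+\ell^8m^2\right)=O(m^2\ell^{13}).\tag{2.6}
$$

Let $v_i=\Phi(\mu_n-\mu_n')(x_i)$, which vanishes for $|x_i|\le D$. The inequality $\log(1+e^u)\le4e^{u/4}$ shows that atoms in band $n$ satisfy
$$
\phi_{s,t}(x)\le4\tau e^{-|x|/(4\tau)}e^{|t|/(4s)}\qquad(x\le0).
$$
For $x\ge0$, the same bound holds for the nonnegative function $\phi_{s,t}(x)-(x-t)$. Since $\mu_n-\mu_n'$ annihilates $x-t$, we obtain in both cases
$$
|v_i|\lesssim\tau e^{\ell^6}e^{-|x_i|/(4\tau)}.
$$
Define $\chi_{n+1}=\sum_iv_i\gamma_{i,2\tau}$, which lies in band $n+1$. Lemma 2.3 gives $M(\gamma_{i,2\tau})\lesssim e^{|x_i|/(8\tau)}A_i(2\tau)/\tau$. Therefore
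$$
M(\chi_{n+1})\lesssim m\exp\left(\ell^6+O\big(\ell^2(1+m\tau)\big)-\tfrac18\ell^7(1+m\tau)\right),
$$
so $M(\chi_{n+1})\le1/m$, as required. By construction, $\Phi\mu_n=\Phi\mu_n'+\Phi\chi_{n+1}$ at every input.

In the last band, reduce $\mu_N=\nu_N+\chi_N$ to a mixture $\mu_N'$ of at most $m+1$ atoms, preserving its total variation and its values at all inputs. This is realized at cost $\|\mu_N\|+O(m)$.

Telescoping, $\sum_n\Phi\mu_n'$ agrees with $\Phi\nu$ at every input. Since $\sum_n\|\mu_n\|\le\|\nu\|+1$, summing (2.6) finishes the proof. ∎

We now sort atoms into three types. An atom is *narrow* if $s\le\eta$. It is *flat* if $s>\eta$ and $\phi_{s,t}''\le m^{-4}$ on $I$. Otherwise it is *wide*. Wide atoms obstruct a local argument, since narrow atoms might be present only to cancel their curvature. The next lemma removes them without increasing total variation.

**Lemma 2.5 (Splitting wide atoms).** *Every wide atom equals $\Phi\kappa$ for a mixture $\kappa$ that is a probability measure on narrow and flat atoms of scale greater than $\eta/2$, with $M(\kappa)\lesssim\ell e^{\ell^5}$.*

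*Proof.* Let $U$ have density $1/(\pi\cosh u)$. Its characteristic function is $1/\cosh(\pi\xi/2)=\widehat\rho(\xi)/\widehat\rho(\xi/2)$. Thus a logistic variable $Z$ independent of $U$ has the same law as $Z/2+U$, an instance of the classical self-decomposability of the logistic law. Since $\phi_{s,t}(x)=\mathbb E[x-t-sZ]_+$, we get
$$
\phi_{s,t}=\mathbb E\,\phi_{s/2,\,t+sU}.\tag{2.7}
$$

Starting from the given atom, repeat the step $(s,t)\mapsto(s/2,t+sU)$ with independent copies of $U$ until the atom is no longer wide. By (2.1), a wide atom satisfies
$$
\eta<s<m^4,\qquad \frac{|t|}s\le\frac1{m\eta}+\log\frac{m^4}\eta\le2\ell^5.
$$
So the process takes $O(\ell)$ steps and ends at a scale greater than $\eta/2$. Let $\kappa$ be the law of the final atom. By (2.7), $\Phi\kappa$ is the original atom.

After any step, the weight appearing in $M$ is $e^{|t+sU|/(2s)}\le e^{\ell^5}e^{|U|/2}$. Bounding the final weight by the sum over all steps and using $\mathbb Ee^{|U|/2}<\infty$ gives the estimate on $M(\kappa)$. ∎

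For each wide atom in (2.2), let $\kappa_j$ be the measure from Lemma 2.5. For the other atoms, let $\kappa_j$ be the point mass at $(s_j,t_j)$. Set
$$
\nu=\sum_jc_j\kappa_j,\qquad\mathcal E=\sum_je_j\kappa_j,\qquad S_R=\{s\le\eta,\ |t|\le R\},\qquad E(R)=\mathcal E(S_R).
$$
Then $f=\text{affine}+\Phi\nu$ and $|\nu|\le\mathcal E$. By (2.5), $\|\mathcal E\|\le m^4$. We think of $E(R)$ as the cost spent on narrow atoms in $[-R,R]$.

Call $R$ *admissible* if $[R-3\Delta,R+3\Delta]$ lies in $[1/(2m),1/m]$ and contains none of the numbers $|x_i|$.

**Proposition 2.6 (Cost inside an interval is controlled by cost at its ends).** *There is $K=K(\beta)\ge1$ such that, for every admissible $R$,*
$$
E(R)\le K\big(E(R+3\Delta)-E(R-3\Delta)\big)+Km^2\ell^{14}.\tag{2.8}
$$

*Proof.* Write $G=E(R+3\Delta)-E(R-3\Delta)$ and $g=\Phi(\nu|_{S_R})$. We will delete $g$ from $f$ and restore its values at the inputs cheaply.

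On $I$, the flat part of $\Phi\nu$ differs from its tangent line at $0$ by at most $m^{-2}$. Let $P_0$ be the sum of this tangent line and the affine part of $f$. Define the affine functions
$$
P_-(x)=P_0(x)+\int_{s\le\eta,\ t<-R}(x-t)\,d\nu,\qquad P_+(x)=P_-(x)+\int_{S_R}(x-t)\,d\nu.
$$
By (2.1), replacing all narrow atoms with $|t-x|\ge\Delta$ by $[x-t]_+$ changes the value at $x$ by at most $m^4e^{-\ell^2}\le m^{-2}$. Consequently,
$$
|f-P_--g|\le2m^{-2}\quad\text{on }[-R+\Delta,R-\Delta],\tag{2.9}
$$
$$
|f-P_\pm|\le3\Delta G+2m^{-2}\quad\text{on }\pm[R+\Delta,R+2\Delta].\tag{2.10}
$$
The term $3\Delta G$ accounts for the narrow atoms with $R<|t|\le R+3\Delta$. On the relevant interval, each differs from its contribution to $P_\pm$ by at most $2\Delta+\eta$.

Since $\int_I|f|\le1$, the mean of $|P_\pm|$ over the interval in (2.10) is $O(\Delta^{-1}+\Delta G)$. An affine function is controlled by this mean, so
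$$
\Delta^{-1}\big|P_\pm(\pm(R+\Delta))\big|+|P_\pm'|\lesssim\Delta^{-2}+G.\tag{2.11}
$$

Let $Q$ be the continuous function that equals $P_-$ for $x\le-R-\Delta$, vanishes for $|x|\le R-\Delta$, equals $P_+$ for $x\ge R+\Delta$, and is affine on the two remaining intervals. Then $Q-P_-$ is a combination of four ReLUs with centers $\pm R\pm\Delta$. Let $\omega$ be the mixture of four atoms of scale $\eta$ with the same centers and coefficients. By (2.11),
$$
\|\omega\|\lesssim\Delta^{-2}+G\lesssim m^4.
$$

Consider the residuals $v_i=g(x_i)-\Phi\omega(x_i)$. Since $R$ is admissible, there are two cases.

- If $|x_i|<R-3\Delta$, then $\Phi\omega(x_i)=-P_-(x_i)+O(m^{-2})$. So $v_i=y_i+O(m^{-2})$ by (2.9).
- If $|x_i|>R+3\Delta$, then $g$ and $\Phi\omega$ agree at $x_i$ once their atoms are replaced by ReLUs. Indeed, both give $0$ on the left and $P_+-P_-$ on the right. By (2.1),
$$
|v_i|\le O(m^4)\,e^{-(|x_i|-R-\Delta)/\eta}\le e^{-(|x_i|-R)/(2\eta)}.
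$$

In both cases, $|v_i|\le2$ and $|v_i|e^{|x_i|/(4\eta)}\le2e^{\ell^5/4}$. Now define
$$
\mu=\sum_{j\text{ wide}}c_j\,\kappa_j|_{S_R^c}+\omega+\sum_iv_i\gamma_{i,\eta}.
$$
All of its scales are at least $\eta/2$. Lemmas 2.3 and 2.5, together with (R3), give
$$
M(\mu)\le O(m^4\ell e^{\ell^5})\le e^{\ell^6},\qquad \|\mu\|\le\sum_{j\text{ wide}}e_j\kappa_j(S_R^c)+O(G+m^2\ell^6).
$$

Realize $\mu$ using Proposition 2.4. Add the neurons of $f$ that are neither wide nor in $S_R$, and the appropriate affine function. At each input, the resulting network takes the value
$$
f(x_i)-g(x_i)+\Phi\omega(x_i)+v_i=y_i.
$$
Its cost is at most $C(\theta)-E(R)+O(G+m^2\ell^{14})$. This cost is also at least $C_*\ge C(\theta)-1$, which proves (2.8). ∎

*Proof of Proposition 2.2.* We iterate (2.8), as in Widman's hole-filling method [W]. The interval $[1/(2m),1/m]$ contains $\lfloor\ell^3/12\rfloor$ consecutive intervals of length $6\Delta$. By (R2), there are at most $3\ell$ inputs in $I$. So at least $\ell^2$ of these intervals have admissible midpoints.

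Suppose $E(1/(2m))\ge2Km^2\ell^{14}$. Since $E$ is nondecreasing, (2.8) gives
$$
E(R+3\Delta)\ge\left(1+\frac1{2K}\right)E(R-3\Delta)
$$
at each admissible midpoint. Then $E(1/m)\ge(1+1/(2K))^{\ell^2}>m^4$, a contradiction. Hence $E(1/(2m))\lesssim m^2\ell^{14}$.

A narrow neuron with $|t_j|\le1/(2m)$ therefore has $w_j^2/2\le e_j\lesssim m^2\ell^{14}$. A neuron that is not narrow has $|w_j|<m\ell^5/\beta$ by definition. ∎

We return to the original coordinates and define the target. Let
$$
f_*(x)=\frac1{10}\sum_{n\ge1}a_n\cos(\pi B^nx),\qquad B=8^{1/\alpha},\qquad a_n=n^{-2}8^{-n}.
$$
The $n$th summand has $\alpha$-Hölder constant at most $\pi n^{-2}$. So $f_*$ has $\alpha$-Hölder constant at most $1$, and $|f_*|\le1/70$. Set $k=\lceil\sqrt{\ell/\log\ell}\,\rceil$.

**Lemma 2.7 (A cluster forces a large derivative).** *With probability tending to $1$, the following holds. For every $f\in C^k$ with $|f(x_i)-f_*(x_i)|\le m^{-3/2}$ for all $i$, there is $x_*\in[1/4,3/4]$ with*
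$$
|f^{(k)}(x_*)|\ge\frac{m^{k+1-\alpha-1/k}}{50\,\ell^2(32B)^k}.\tag{2.12}
$$

*Proof.* Choose $n\le\ell$ so that $d=B^{-n}$ satisfies $32\le d\,m^{1+1/k}<32B$. We first show that, with high probability, there are an integer $q$ and inputs $z_0,\dots,z_k\in[1/4,3/4]$ with
$$
z_i\in\big[(q+i)d,\ (q+i+\tfrac14)d\big].\tag{2.13}
$$

The sample can be coupled to contain a Poisson process of intensity $m/2$ with probability tending to $1$. This process occupies each interval in (2.13) with probability $1-e^{-md/8}\ge md/16$. There are at least $1/(4(k+1)d)$ disjoint blocks of $k+1$ such intervals in $[1/4,3/4]$. By independence, the probability that no block is fully occupied is at most
$$
\exp\left(-\frac{(md/16)^{k+1}}{4(k+1)d}\right)\le\exp\left(-\frac{2^k}{64(k+1)}\right)\to0.
$$

Consider the divided difference $[g]=\sum_i\lambda_ig(z_i)$, where $\lambda_i=\prod_{j\ne i}(z_i-z_j)^{-1}$. For $g\in C^k$, it equals $g^{(k)}(\xi)/k!$ for some $\xi\in[z_0,z_k]$. The $\lambda_i$ alternate in sign. Since $|z_i-z_j|\le\frac54|i-j|d$,
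$$
\Omega:=\sum_i|\lambda_i|\ge\frac1{k!}\left(\frac8{5d}\right)^k.
$$

We estimate $[10f_*]$ term by term.

- The $n$th cosine alternates in sign along the $z_i$ and has modulus at least $1/\sqrt2$ there. It contributes at least $\Omega a_n/\sqrt2$ in absolute value.
- The later terms contribute at most $\Omega a_n\sum_{j\ge1}8^{-j}=\Omega a_n/7$.
- For $1\le j<n$, we have $a_{n-j}\le32^ja_n$. As $k\ge4$ and $B\ge8$, the term of index $n-j$ contributes at most
$$
\frac{a_{n-j}(\pi B^{n-j})^k}{k!}\le\Omega a_n\,32^j(2B^{-j})^k\le\Omega a_n8^{-j}.
$$

Since $1/\sqrt2-2/7>2/5$, we get $|[f_*]|\ge\Omega a_n/25$. Also $a_n=d^\alpha/n^2\ge m^{-1-o(1)}$, so $|[f-f_*]|\le\Omega m^{-3/2}\le\Omega a_n/50$. Hence some $x_*\in[z_0,z_k]$ satisfies
$$
|f^{(k)}(x_*)|\ge\frac{k!\,\Omega a_n}{50}\ge\frac{d^{\alpha-k}}{50\,\ell^2}.
$$
The upper bound on $d$ gives (2.12). ∎

We can now prove Theorem 1.3. Work on the events of Lemmas 2.1 and 2.7, and let $f$ be as in the theorem. Translate the point $x_*$ of Lemma 2.7 to $0$, and again write $I=[-1/m,1/m]$. We claim that
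$$
\int_I|f-f_*|\ge m^{-\alpha}\exp\left(-(12+o(1))\sqrt{\ell\log\ell}\right).\tag{2.14}
$$
Hölder's inequality on $I$ then gives (1.2) for all $p$.

If $\int_I|f|>1$, then (2.14) is immediate. Otherwise Proposition 2.2 applies. With $r=1/(m\ell^8)$, it shows that every atom in (2.2) has $s_j\ge r$ or $|t_j|>1/(2m)$.

The function $\rho(\zeta)$ is holomorphic and $O(e^{-|\operatorname{Re}\zeta|})$ wherever $|\operatorname{Im}\zeta|\le1$ or $|\operatorname{Re}\zeta|\ge1$. So each $\phi_{s_j,t_j}''$ is holomorphic on the complex disc of radius $r$ about $0$. On this disc it is $O(1/r)$ if $s_j\ge r$, and otherwise it is $O(s_j^{-1}e^{-1/(4ms_j)})=O(m)$. By (2.5), $|f''|\le m^6$ on the disc.

Let $T$ be the Taylor polynomial of $f$ at $0$ of degree $N=\lceil15\ell\rceil$. Cauchy's estimates give $|f-T|\le m^62^{-N}\le m^{-4}$ on $J=[-r/2,r/2]$. Markov's polynomial inequality states that
$$
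\|P'\|_{L^\infty(J)}\le\frac{2(\deg P)^2}{r}\|P\|_{L^\infty(J)}.
$$
Apply it $k+1$ times to $P(x)=\int_0^x(T-f_*(0))$. Since $T^{(k)}(0)=f^{(k)}(0)$ and $2(N+1)^2/r\le m\ell^{11}$, we find
$$
|f^{(k)}(0)|\le(m\ell^{11})^{k+1}\int_J|T-f_*(0)|\le(m\ell^{11})^{k+1}\left(\int_I|f-f_*|+2m^{-1-\alpha}\right).
$$
Comparison with (2.12) yields
$$
\int_I|f-f_*|\ge m^{-\alpha}\left(\frac{m^{-1/k}}{50\,(32B)^k\,\ell^{11k+13}}-\frac2m\right).
$$
Both $\ell/k$ and $k\log\ell$ equal $(1+o(1))\sqrt{\ell\log\ell}$. This proves (2.14), and with it Theorem 1.3. ∎

## 3. Proof of Theorem 1.5

Both parts follow by constructing a cheap interpolant and then using
$$
\|z^{(k)}\|_\infty\le\|\sigma^{(k)}\|_\infty\sum_j|u_j||w_j|^k\le\|\sigma^{(k)}\|_\infty\,(2C(\theta))^{(k+1)/2},\qquad k\ge2.\tag{3.1}
$$
In this section, constants may depend on $\sigma$, $X_0$ and $m$. We need the standard approximation of polynomials by neurons with small inner weights (cf. [LLPS]).

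**Lemma 3.1.** *Fix $q\ge1$. There is $b_0$ with the following property. For each polynomial $P$ of degree at most $q$, there are coefficients $u_j=O(h^{-q})$ such that*
$$
\sum_{j=0}^qu_j\,\sigma(jhx+b_0)\to P\quad\text{in }C^1[-1,1]\text{ as }h\to0.
$$

*Proof.* Since $\sigma$ is not a polynomial, $\sigma^{(q)}$ has no zero on some interval. By Rolle's theorem, the lower derivatives have finitely many zeros there. So we may choose $b_0$ with $\sigma^{(n)}(b_0)\ne0$ for all $n\le q$.

The $n$th derivative of the sum at $0$ is $\sigma^{(n)}(b_0)h^n\sum_ju_jj^n$. Matching these to $P^{(n)}(0)$ for $n\le q$ is a Vandermonde system, whose solution has $u_j=O(h^{-q})$. The derivative of order $q+1$ is then $O(h)$, and Taylor's theorem finishes the proof. ∎

*Proof of (1).* Translate $1/2$ to $0$, and define
$$
\Lambda_\delta g=\left(g|_{X_0},\ \frac{g(\delta)-g(-\delta)}{2\delta}\right),\qquad D_\delta g=\frac{g(\delta)-2g(0)+g(-\delta)}{\delta^2}.
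$$
Interpolation means $\Lambda_\delta g=\Lambda_\delta f_*$ and $D_\delta g=2/\delta$.

By Hermite interpolation and Lemma 3.1, there is a fixed finite-dimensional space $V$ of networks on which $g\mapsto(g|_{X_0},g'(0))$ is bijective. For small $\delta$, the map $\Lambda_\delta|_V$ therefore has a uniformly bounded inverse.

Choose $b_1$ with $\sigma''(b_1)\ne0$, and put
$$
w=\delta^{-1/3},\qquad g_\delta(x)=\frac{\sigma(wx+b_1)-\sigma(b_1)}w.
$$
Then $\Lambda_\delta g_\delta=O(1)$ and $D_\delta g_\delta=w(\sigma''(b_1)+o(1))$. Take $v_1,v_2\in V$, bounded uniformly in $\delta$, with $\Lambda_\delta v_1=\Lambda_\delta g_\delta$ and $\Lambda_\delta v_2=\Lambda_\delta f_*$. The network $v_2+c_\delta(g_\delta-v_1)$ interpolates when
$$
c_\delta=\frac{2/\delta-D_\delta v_2}{D_\delta g_\delta-D_\delta v_1}=O(\delta^{-2/3}).
$$
Applying (1.1) to each of its neurons gives $C_*=O(\delta^{-2/3})$.

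Now let $f$ be ridgeless. The oscillation of $f'$ is at most $2\|\sigma'\|_\infty\sum_j|u_jw_j|=O(\delta^{-2/3})$. Since $f(-\delta)=f(\delta)$, the derivative vanishes somewhere. This proves the upper bound on $\|f\|_{\mathrm{Lip}}$.

By (3.1), $\|f'''\|_\infty=O(\delta^{-4/3})$. Also $f''(\xi)=2/\delta$ for some $|\xi|\le\delta$. Hence $f''\ge1/\delta$ on $[\xi-h,\xi+h]$, where $h$ is a small constant times $\delta^{1/3}$. It follows that
$$
f(\xi+h)-2f(\xi)+f(\xi-h)\ge\frac{h^2}\delta,\qquad f'(\xi+h)-f'(\xi)\ge\frac h\delta.
$$
These give the two lower bounds. ∎

*Proof of (2).* Let $g$ be the $1$-Lipschitz piecewise linear function with $g(i/m)=(-1)^i/(2m)$ for $0\le i\le m$, and take $f_*=Lg$. Let $P$ be the polynomial of degree less than $m$ that agrees with $g$ at $x_1,\dots,x_m$.

Put $h=L^{1/m}$, and apply Lemma 3.1 with $q=m-1$ to $1,x,\dots,x^{m-1}$. As $h\to0$, the values of the resulting networks at the inputs converge to an invertible Vandermonde matrix. So a combination of them with coefficients $O(L)$ interpolates $f_*$. Its inner weights are $O(h)$ and its outer weights are $O(Lh^{1-m})=O(h)$. Thus $C_*=O(h^2)$.

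By (3.1), every ridgeless $f$ has $\|f^{(m)}\|_\infty=O(h^{m+1})=O(Lh)$. The Lagrange remainder formula then gives
$$
\|f-LP\|_{L^\infty[0,1]}=O(L^{1+1/m}).
$$
The $m$th finite difference of $g-P$ over $0,1/m,\dots,1$ has modulus $2^m/(2m)$, and only the point $0$ contributes to it. Hence $|g(0)-P(0)|=2^{m-1}/m$. For small $L$, we conclude that $|f(0)-f_*(0)|\ge2^{m-2}L/m$. ∎

## References

[DF] T. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43, 2002.

[DLLX] Y. Ding, R. Li, J. Liu and L. Xue. Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599.

[H] B. Hanin. Ridgeless interpolation with shallow ReLU networks in 1D is nearest neighbor curvature extrapolation and provably generalizes on Lipschitz functions. arXiv:2109.12960.

[JVS] N. Joshi, G. Vardi and N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. *ICLR*, 2024.

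[KSNM] K. Karhadkar, A. Sietsema, D. Needell and G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825.

[LLPS] M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[LSZ] W. Li, L. Shi and H. Zhou. Minimum-norm interpolation in weighted variation spaces: direct and inverse problems. arXiv:2611.01105.

[LWWZ] Y. Liu, Z. Wang, L. Wu and S. Zhang. Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691.

[N] S. Nord. Approximation properties of the spline fit. *BIT* 7, 1967.

[NTS] B. Neyshabur, R. Tomioka and N. Srebro. In search of the real inductive bias: on the role of implicit regularization in deep learning. arXiv:1412.6614.

[R] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Deutsch. Ges. Versicherungsmath.* 3, 1957.

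[RZ] A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

[SESS] P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.

[W] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5, 1971.

[WW] J. Wein and S. Wojtowytsch. The double descent and Runge phenomena in overparametrized polynomial interpolation. arXiv:2609.37657.
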